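# WHAT THE TRIANGLE-WISE ENERGY OF A BIVARIATE SPLINE PENALIZES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Penalized splines over triangulations measure roughness by adding the squared derivatives of order $v$ triangle by triangle. For $C^r$ splines this sum is a Sobolev seminorm only if $v\le r+1$. We study what is penalized when $v$ is larger, the degree is at least $\max(3r+2,v)$, and the triangulation is refined uniformly. If $v>3(r+1)/2$, the penalty vanishes in the limit. In the intermediate range it survives but is no longer elliptic. For $r=1$ and $v=3$, its limit on smooth functions charges only the product of the three edge derivatives of each initial triangle. In the intermediate range, for bandwidths between the mesh size and its square root, we obtain the asymptotic degrees of freedom and, inside the initial triangles, the equivalent kernel, the asymptotic variance and asymptotic normality. The kernel is not integrable. For $r=1$ and $v=3$, the variance is at least 3.68 times that of the Sobolev penalty, and the optimal $L^2$ rate over a ball of $W^{3,\infty}$ is attainable exactly when the number of triangles is between the orders $n^{1/4}$ and $n^{1/2}$.

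*Key words and phrases:* Degrees of freedom, equivalent kernel, homogenization, penalty, spline, triangulation.

## 1. Introduction

Splines over triangulations are a standard means of smoothing data on irregular domains. Lai and Wang (2013) developed the statistical theory of the penalized least squares fit from the space $S_d^r(\triangle)$ of $C^r$ splines of degree $d$, with the penalty

$$\mathcal E_v(s)=\sum_{\tau\in\triangle}\int_\tau\sum_{i=0}^v\binom vi\big(D_{x_1}^iD_{x_2}^{v-i}s\big)^2 .\tag{1.1}$$

They analyzed $v=2$ and noted that larger $v$ could be considered. They computed with $r=1$ and obtained triangulations by uniform refinement. They also observed that the number of triangles matters little once it is large enough. This agrees with the univariate findings of Ruppert (2002), Li and Ruppert (2008), and Claeskens, Krivobokova, and Opsomer (2009). Huang and Su (2021) proved rates of this kind for penalties of general order, including penalties on triangulations.

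That theory concerns penalties that act as Sobolev seminorms on the spline space, which for (1.1) means $v\le r+1$. Formula (1.1) makes sense for every $v$, and higher-order energies are attractive because they improve accuracy (Zhou and Lai (2013)). Yet the first step beyond the usual setting, $r=1$ and $v=3$, already leaves the Sobolev range, since jumps of second derivatives across edges go uncharged. What does the estimator penalize then? In one dimension it penalizes nothing in the limit, because the splines of zero energy become dense. In two dimensions the answer is different and, as far as we know, has not been given.

Consider a square grid with all diagonals parallel to $(1,1)$. The least limiting value of $\mathcal E_3$ along $C^1$ splines of degree $d\ge5$ converging to a function $g$ turns out to be

$$\tfrac32\int\big\{D_{x_1}D_{x_2}(D_{x_1}+D_{x_2})g\big\}^2 .\tag{1.2}$$

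Thus a rotation-invariant penalty becomes the square of a hyperbolic operator. It ignores every function of the form $g_1(x_1)+g_2(x_2)+g_3(x_1-x_2)$, however rough.

We find the analogue of (1.2) for all $r$ and $v$ on three-direction meshes of convex domains, and derive its statistical consequences for uniform refinements of arbitrary triangulations. A new regime occupies the range $r+1<v\le3(r+1)/2$. There the equivalent kernel, in the sense of Silverman (1984), depends on the shape of the triangles even when they are much smaller than the bandwidth. The number of triangles can also be too large, whatever the penalty parameter.

The closest earlier work is in approximation theory. De Boor and DeVore (1983) determined when smooth splines on the three-direction mesh become dense. Their condition, applied to degree $v-1$, is our condition $v>3(r+1)/2$, so the vanishing of the penalty is essentially classical. The low-degree spline spaces involved were described by Chui and Wang (1983). It is also well known that nonconforming finite elements can converge to a wrong limit (Strang and Fix (1973)).

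Our proofs borrow several ideas. These are periodic correctors from homogenization (Bensoussan, Lions, and Papanicolaou (1978)), the duality for powers of linear forms used by Geramita and Schenck (1998), and the Fourier bound for traces of Berezin (1972). Theorem 5 adapts a counting argument of Guest and Hutchinson (2003) for periodic trusses.

Section 2 introduces the estimator and the effective energy. Section 3 states the results, Section 4 works out examples, and Section 5 discusses what remains open. All proofs are in the Supplement that follows.

## 2. Triangulations, Estimators and the Effective Energy

Let $\Omega$ be a bounded connected polygonal domain with Lipschitz boundary, possibly with holes. We observe

$$Y_i=m(X_i)+\sigma(X_i)\epsilon_i,\qquad i=1,\dots,n,$$

and write $\mathbb X$ for the collection of design points.

### 2.1. Triangulations

Fix a triangulation $\triangle_0$ of $\Omega$. Let $\triangle=\triangle_j$ be the result of $j$ uniform refinements, each of which cuts every triangle into four through the midpoints of its edges. Put $h=2^{-j}$. The number of triangles is $N\asymp h^{-2}$. We write $T$ for triangles of $\triangle_0$ and $\tau$ for triangles of $\triangle$.

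Let $e_1,e_2,e_3$ be the edge vectors of $T$, with sum zero. Let $\ell_i$ be a linear form that vanishes at $e_i$ and equals $\pm1$ at the other two. For a point $z_0$, the lines $\ell_i(x-z_0)\in h\mathbb Z$ cut the plane into a *three-direction mesh* of step $h$. Inside $T$, the triangulation $\triangle$ coincides with such a mesh. We call $\triangle_0$ *three-directional* if all of it lies in one such mesh.

### 2.2. Penalized spline estimators

Fix integers $r\ge0$, $v\ge2$ and $d\ge\max(3r+2,v)$, and let $\mathcal S=S_d^r(\triangle)$. The estimator $\widehat m_\lambda$ minimizes

$$\sum_{i=1}^n\{Y_i-s(X_i)\}^2+\lambda\mathcal E_v(s),\qquad s\in\mathcal S .$$

Its nominal bandwidth is $\rho=(\lambda/n)^{1/(2v)}$. The null space of the penalty is $\mathcal N=S^r_{v-1}(\triangle)$.

Let $\langle s,t\rangle_n=n^{-1}\sum_is(X_i)t(X_i)$, let $\mathcal E_v(s,t)$ be the bilinear form of (1.1), and set

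$$a(s,t)=\langle s,t\rangle_n+\rho^{2v}\mathcal E_v(s,t),\qquad a(s)=a(s,s).$$

Define $G_x\in\mathcal S$ by $a(G_x,s)=s(x)$ for all $s\in\mathcal S$. Then

$$\widehat m_\lambda(x)=\frac1n\sum_iG_x(X_i)Y_i,\qquad G_x(x)=\max_{s\ne0}\frac{s(x)^2}{a(s)}.\tag{2.1}$$

The degrees of freedom $\mathrm{df}(\lambda)$ are the trace of the hat matrix $\mathbf H=\{G_{X_i}(X_k)/n\}_{i,k}$.

### 2.3. The effective energy

Let $\mathcal H_v$ be the space of real homogeneous polynomials of degree $v$ in $y\in\mathbb R^2$, with inner product $\langle P,R\rangle=P(D)R/v!$. Let $\nabla^vg(x)\in\mathcal H_v$ be the form $y\mapsto(y\cdot D)^vg(x)$. Then $\langle P,\nabla^vg\rangle=P(D)g$, and $\|\nabla^vs\|^2$ is the integrand in (1.1).

Put

$$q=\max(v-r-1,0),\qquad F_T(y)=(e_1\cdot y)(e_2\cdot y)(e_3\cdot y).$$

Let $\mathcal V_T\subset\mathcal H_v$ consist of the forms divisible by $F_T^q$. Let $\Pi_T$ be the orthogonal projection onto $\mathcal V_T$, and $\{P_{T,\nu}\}$ an orthonormal basis of it. The *effective energy* and its symbol are

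$$\mathcal J(g)=\sum_T\sum_\nu\int_T\{P_{T,\nu}(D)g\}^2,\qquad p_T(\xi)=\sum_\nu P_{T,\nu}(\xi)^2 .$$

Derivatives are distributions in the interior of $T$, or in all of $\Omega$ when $\triangle_0$ is three-directional. We put $\mathcal J(g)=\infty$ if they are not square integrable. There are three cases.

- **Case I:** $v\le r+1$. Here $p_T(\xi)=|\xi|^{2v}$.
- **Case II:** $r+1<v\le3(r+1)/2$, that is, $0<3q\le v$. Here $p_T(\xi)\asymp F_T(\xi)^{2q}|\xi|^{2(v-3q)}$, which vanishes on three lines.
- **Case III:** $v>3(r+1)/2$. Here $\mathcal V_T=\{0\}$ and $\mathcal J=0$.

In Cases I and II, let $A_T$ be the area of $\{p_T\le1\}$, so that

$$A_T=\frac12\int_0^{2\pi}p_T(\cos\phi,\sin\phi)^{-1/v}\,d\phi .$$

In Case I, $A_T=\pi$. In Case II the region is unbounded and contains the unit disk. Its area is still finite, because the singularities of the integrand have order $2q/v\le2/3$.

Put $\kappa_v=\{4\pi v\sin(\pi/v)\}^{-1}$. Since $\{p_T\le t\}$ has area $A_Tt^{1/v}$, we have, for $\theta>0$,

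$$\Lambda_T(\theta):=\frac1{4\pi^2}\int\frac{d\xi}{\theta+p_T(\xi)}=\kappa_vA_T\,\theta^{1/v-1}.\tag{2.2}$$

## 3. Theoretical Results

Case II is our subject, and the other two cases are included for comparison.

### 3.1. The limit of the penalty

**Theorem 1.** *If $s_j\in S_d^r(\triangle_j)$ converges weakly to $g$ in $L^2(\Omega)$, then $\liminf_j\mathcal E_v(s_j)\ge\mathcal J(g)$. Conversely, there are $s_j\in S_d^r(\triangle_j)$ with $s_j\to g$ in $L^2(\Omega)$ and $\mathcal E_v(s_j)\to\mathcal J(g)$ in each of the following situations:*

(i) *$\Omega$ is convex, $\triangle_0$ is three-directional, and $g\in L^2(\Omega)$;*

(ii) *$v\le r+2$ and $g\in W^{v,2}(\Omega)$;*

(iii) *Case III holds and $g\in L^2(\Omega)$.*

**Remark 1.** In situation (i), $\mathcal J$ is the $\Gamma$-limit of $\mathcal E_v$. A spline can shed the component of $\nabla^vg$ orthogonal to $\mathcal V_T$ by adding small ripples along the mesh lines. The ripples move that component into jumps across edges, where (1.1) does not see it.

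### 3.2. Equivalent kernel and asymptotic normality

We use the following conditions, in which $N$ and $\lambda$ are nonrandom sequences.

(A1) The $X_i$ are i.i.d. with a density $f$ that is continuous and positive on $\overline\Omega$.

(A2) The $\epsilon_i$ are i.i.d., independent of the design, with mean 0 and variance 1. The function $\sigma$ is continuous and positive on $\overline\Omega$.

(A3) $N\to\infty$ and $N\log n/n\to0$.

(A4) $h/\rho\to0$ and $\rho^2/h\to0$.

All statements in Theorems 2–4 hold as $n\to\infty$, conditionally on the design, for almost every design sequence. We extend $G_x$ by zero outside $\Omega$.

**Theorem 2.** *Assume* (A1)–(A4) *and Case I or II. Let $x$ be interior to $T\in\triangle_0$, and let $K_x\in L^2(\mathbb R^2)$ have Fourier transform $1/\{f(x)+p_T(\xi)\}$. Then*

$$\int_{\mathbb R^2}\big\{\rho^2G_x(x+\rho u)-K_x(u)\big\}^2du\to0,\tag{3.1}$$

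$$n\rho^2\,\mathrm{Var}\{\widehat m_\lambda(x)\mid\mathbb X\}\to\Big(1-\frac1v\Big)\kappa_vA_T\,\sigma^2(x)f(x)^{1/v-1},\tag{3.2}$$

$$\frac{\widehat m_\lambda(x)-E\{\widehat m_\lambda(x)\mid\mathbb X\}}{\sqrt{\mathrm{Var}\{\widehat m_\lambda(x)\mid\mathbb X\}}}\Rightarrow N(0,1).\tag{3.3}$$

*If $m\in W^{v,\infty}(\Omega)$ and $\lambda\to0$, the centering in* (3.3) *can be replaced by $m(x)$. In Case II, $K_x\notin L^1(\mathbb R^2)$ and $n^{-1}\sum_i|G_x(X_i)|\to\infty$.*

**Remark 2.** By the last assertion, the smoother is not uniformly bounded in the maximum norm in Case II. The second half of (A4) cannot be dropped. In Case II with $\triangle_0$ three-directional, if (A1) and (A3) hold and $h/\rho\to0$, then (3.1) forces $\rho^2/h\to0$. This is proved in Section S3.

### 3.3. Degrees of freedom and convergence rate

One lower bound in Case II uses a further condition.

(A5) Either $(r,v)=(1,3)$, or $\triangle_0$ is three-directional, or some triangle of $\triangle_0$ has two sides on $\partial\Omega$.

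Put $\gamma=0$, $1/2$ and $1$ in Cases I, II and III, respectively.

**Theorem 3.** *Assume* (A1) *and* (A3).

(a) *If $0<\lambda\le n$, and* (A5) *holds in Case II, then*
$$\mathrm{df}(\lambda)\asymp\min\big(N,\ \rho^{-2}+N^\gamma\big).$$
*The upper bound does not need* (A5).

(b) *In Cases I and II, under* (A4),
$$\rho^2\,\mathrm{df}(\lambda)\to\kappa_v\sum_{T\in\triangle_0}A_T\int_Tf^{1/v}.$$

Let $\mathcal M$ be the unit ball of $W^{v,\infty}(\Omega)$, and set

$$R_n(\lambda)=\sup_{m\in\mathcal M}E\Big\{\int_\Omega(\widehat m_\lambda-m)^2\ \Big|\ \mathbb X\Big\}.$$

**Theorem 4.** *Assume* (A1)–(A3), *and* (A5) *in Case II. Then*

$$\inf_{\lambda\ge0}R_n(\lambda)\asymp N^{-v}+n^{-v/(v+1)}+\frac{N^\gamma}{n}.$$

*The upper bound is attained at $\lambda=n^{1/(v+1)}$ and does not need* (A5).

**Remark 3.** The optimal rate $n^{-v/(v+1)}$ of Stone (1982) is therefore attainable exactly for the following numbers of triangles.

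| Case | Effective penalty | Admissible $N$ |
|---|---|---|
| I | elliptic | $N\gtrsim n^{1/(v+1)}$ |
| II, under (A5) | degenerate in three directions | $n^{1/(v+1)}\lesssim N\lesssim n^{2/(v+1)}$ |
| III | zero | $N\asymp n^{1/(v+1)}$ |

### 3.4. Other periodic triangulations

For $r=1$ and $v=3$, the degeneracy is not peculiar to uniform refinement.

**Theorem 5.** *Let $\triangle^*$ be a locally finite triangulation of the plane that is invariant under a lattice $L$, and let $d\ge5$. Suppose that every $L$-periodic element of $S_2^1(\triangle^*)$ is constant. Then there is a real cubic form $P\neq0$ with the following property. For every $g\in C^\infty(\mathbb R^2)$ and bounded open set $U$, there are $s_\varepsilon\in S_d^1(\varepsilon\triangle^*)$ such that, as $\varepsilon\to0$, $s_\varepsilon\to g$ uniformly on $U$ and*

$$\sum_\tau\int_{\tau\cap U}\|\nabla^3s_\varepsilon\|^2\to\int_U\{P(D)g\}^2 .$$

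**Remark 4.** A real cubic form has a real zero $\xi\ne0$, and every smooth function of $\xi\cdot x$ is then free of charge in the limit. So on any periodic triangulation, the penalty misses either a whole direction or a nonconstant oscillation at the scale of the mesh.

## 4. Examples

Throughout this section, $r=1$ and $v=3$.

**Example 1.** Here $\mathcal V_T$ is spanned by $F_T$, so $p_T=F_T^2/\|F_T\|^2$. The region $|\xi_1\xi_2(\xi_1+\xi_2)|\le1$ consists of six sectors, each of area $\frac12\int_0^1\{t(1-t)\}^{-2/3}dt$. Its area is thus $3B(\frac13,\frac13)$, where $B$ is the beta function. This constant is known from the theory of Thue inequalities (Bean (1994)). A linear change of variables gives

$$A_T=\frac{3B(\frac13,\frac13)\,\|F_T\|^{2/3}}{2\,\mathrm{area}(T)} .$$

On the square grid, $F_T=-y_1y_2(y_1+y_2)$ and $\|F_T\|^2=2/3$. This yields (1.2) and $A_T\approx4.42\pi$. By (3.2), passing from $C^2$ to $C^1$ splines, with the same penalty formula and the same $\lambda$, multiplies the asymptotic variance by about 4.42.

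**Example 2.** Let $T$ have angles $\alpha_1,\alpha_2,\alpha_3$, and let $b_T$ be the product of its side lengths. The number $6\|F_T\|^2$ is the permanent of the matrix $(e_i\cdot e_k)$, so

$$\|F_T\|^2=\tfrac13b_T^2\,(1-2\cos\alpha_1\cos\alpha_2\cos\alpha_3).$$

The classical inequalities $\prod_i\cos\alpha_i\le1/8$ and $b_T^{2/3}\ge4\,\mathrm{area}(T)/\sqrt3$ give

$$A_T\ge2^{1/3}\sqrt3\,B(\tfrac13,\tfrac13)>3.68\pi .$$

The first inequality is an equality for equilateral triangles. No choice of $\triangle_0$ brings the variance ratio below 3.68.

**Example 3.** The degeneracy can also help. On the square grid, let $m=m_0+\sum_ig_i\circ\ell_i$, where $m_0\in W^{3,\infty}(\Omega)$ and each $g_i$ is continuous and piecewise linear with finitely many breaks at unknown places. Each $g_i$ agrees with a $C^1$ quadratic spline of step $h$ except on $O(1)$ knot intervals, where the error is $O(h)$. Hence some $s\in\mathcal S$ has $\mathcal E_3(s)=O(1)$ and squared error $O(h^3)$, both empirically and in $L^2$.

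Assume (A1) and (A2), and take $N\asymp n^{1/2}$ and $\lambda=n^{1/4}$. Theorem 3 and inequality (S.7) below give a risk of order at most $n^{-3/4}$. Creases parallel to the mesh thus cost nothing in rate at the upper end of the admissible range.

## 5. Discussion

When the order of the penalty is raised, the smoothness of the spline space should be raised with it if the Sobolev penalty is intended. Otherwise the mesh becomes part of the statistical model.

Several questions remain open. In Case II with $v\ge r+3$, the converse part of Theorem 1 is proved only in situation (i), although Theorems 2–4 do not depend on this. Without (A5), we do not know when the term $N^{1/2}$ is present. Theorem 5 bounds the limiting penalty only from above. We have not determined supremum-norm rates or the leading term of the bias.

## Supplement: Proofs

Constants $c,C>0$ do not depend on $n$, $h$ or $\lambda$. For a spline, $\nabla^v$ is taken triangle by triangle. We write $\hat g(\xi)=\int e^{-i\xi\cdot x}g(x)\,dx$.

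### S1. Preliminaries

A polynomial $u$ of degree at most $d$ satisfies the inverse inequalities

$$\|u\|_{\infty,\tau}^2\le Ch^{-2}\int_\tau u^2,\qquad \|\nabla^vu\|_{\infty,\tau}\le Ch^{-v}\|u\|_{\infty,\tau}.\tag{S.1}$$

We use the following published fact. For $d\ge3r+2$, there is a linear projector $Q$ from the continuous functions onto $S_d^r(\triangle)$ with $\|Qw\|_{\infty,\tau}\le C\|w\|_{\infty,\omega_\tau}$. Here $\omega_\tau$ is the part of the domain within distance $Ch$ of $\tau$, and the constants are uniform over quasi-uniform triangulations of size comparable to $h$. This follows from the stable local bases of Davydov and Schumaker (2002); see Lai and Schumaker (2007, Theorem 5.18 and Chapter 11). For a compactly supported function on a triangulation of the plane, we apply $Q$ on a large finite part and extend by zero.

By (S.1), if $w^\tau$ is a spline with $|w-w^\tau|\le\delta$ on $\omega_\tau$, then

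$$|Qw-w^\tau|\le C\delta,\qquad\|\nabla^v(Qw-w^\tau)\|\le C\delta h^{-v}\qquad\text{on }\tau.\tag{S.2}$$

Taking Taylor polynomials for $w^\tau$ gives $|m-Qm|\le Ch^v$ and $\mathcal E_v(Qm)\le C$ for $m\in\mathcal M$.

Let $\bar m=E(\widehat m_\lambda\mid\mathbb X)$. For $s,t\in\mathcal S$, we have $a(\bar m-s,t)=\langle m-s,t\rangle_n-\rho^{2v}\mathcal E_v(s,t)$. The Cauchy–Schwarz inequality then gives

$$a(\bar m-s)\le\|m-s\|_n^2+\rho^{2v}\mathcal E_v(s).\tag{S.3}$$

The design enters only through the following standard lemma; compare Huang (2003).

**Lemma 1.** *Under* (A1) *and* (A3), *almost surely there are $\eta_n\to0$ such that, for all $\tau$ and all polynomials $u$ of degree at most $d$,*

$$\Big|\frac1n\sum_{X_i\in\tau}u(X_i)^2-\int_\tau u^2f\Big|\le\eta_n\int_\tau u^2f .$$

*Proof.* Take a basis of these polynomials that is orthonormal in $L^2(\tau,f)$, extended by zero. By (S.1), a product of two basis elements is bounded by $CN$ and has second moment at most $CN$. By Bernstein's inequality, its empirical mean deviates from its expectation by more than $\eta\in(0,1)$ with probability at most $2\exp(-c\eta^2n/N)$. There are $O(N)$ products, so the union bound is summable in $n$. The Borel–Cantelli lemma finishes the proof. ∎

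### S2. The effective energy

The next two lemmas concern three-direction meshes with the directions of a fixed $T$.

**Lemma 2.** *Let $s$ be a $C^r$ spline on such a mesh in an open set, and let $P\in\mathcal V_T$. Then the distribution $P(D)s$ is the function computed triangle by triangle. Consequently $\mathcal E_v(s)\ge\mathcal J(s)$ for $s\in\mathcal S$, and every compactly supported $C^r$ spline on such a mesh of the plane satisfies*

$$\mathcal E_v(s)\ge\frac1{4\pi^2}\int p_T|\hat s|^2 .\tag{S.4}$$

*Proof.* The form $P$ is a linear combination of products of $v$ real linear forms in which each $e_i\cdot y$ occurs at least $q$ times. It therefore suffices to treat a product of $v$ directional derivatives, of which at most $v-q\le r+1$ are transversal to any given edge. Apply them one at a time.

For a piecewise polynomial $u$, the divergence theorem shows that the distribution $D_eu$ is the piecewise derivative plus edge terms. The term on an edge is the jump of $u$ times the normal component of $e$.

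Along an edge with equation $l=0$, the two pieces of $s$ differ by a multiple of $l^{r+1}$. A tangential derivative preserves this exponent, and a transversal one lowers it by at most one. So the jump is still zero each time a transversal derivative is applied, and no edge term arises.

The two consequences follow from $\|\nabla^vs\|^2\ge\sum_\nu\{P_{T,\nu}(D)s\}^2$ and Plancherel's identity. ∎

**Lemma 3.** *For $g_{ik}\in C_c^\infty(\mathbb R^2)$, consider the $\mathcal H_v$-valued field*

$$\Psi=\sum_{i=1}^3\sum_{k=r+2}^v\ell_i^k\,\nabla^{v-k}g_{ik}.$$

(a) *Let $g\in C_c^\infty(\mathbb R^2)$. On any three-direction meshes of step $\varepsilon\to0$, there are $C^r$ splines $s_\varepsilon$ of degree $d$ with $s_\varepsilon\to g$ and $\nabla^vs_\varepsilon\to\nabla^vg-\Psi$ uniformly. They are supported within $C\varepsilon$ of the supports of $g$ and the $g_{ik}$.*

(b) *The fields $\Psi$ form a dense subspace of $L^2(\mathbb R^2;\mathcal V_T^\perp)$.*

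*Proof.* (a) Let $\beta_k$ be the 1-periodic function that equals the $k$th Bernoulli polynomial divided by $k!$ on $[0,1]$. It is of class $C^{k-2}\subset C^r$, and $\beta_k^{(k)}=1$ between integers. With $z_0$ a vertex of the mesh, put

$$w(x)=g(x)-\sum_{i,k}\binom vk^{-1}\varepsilon^k\beta_k\Big(\frac{\ell_i(x-z_0)}\varepsilon\Big)g_{ik}(x),\qquad s_\varepsilon=Qw .$$

Fix $\tau$ and $z\in\tau$. Define $w^\tau$ by replacing $g$ and $g_{ik}$ by their Taylor polynomials at $z$, of degrees $v$ and $v-k$ respectively. Then $w^\tau$ is a $C^r$ spline of degree at most $v\le d$, and $|w-w^\tau|\le C\varepsilon^{v+1}$ on $\omega_\tau$.

In Leibniz's formula for $\nabla^v$ of each product in $w^\tau$, only the term with exactly $k$ derivatives on $\beta_k$ survives. Hence $\nabla^vw^\tau=(\nabla^vg-\Psi)(z)$. Now apply (S.2), and note that $w\to g$ uniformly.

(b) There is nothing to prove if $q=0$. Otherwise, $D_{e_i}^q$ annihilates $\ell_i^{r+2}\mathcal H_{q-1}$, so this space is orthogonal to $(e_i\cdot y)^q\mathcal H_{v-q}$. Their dimensions add up to $v+1$, so they are orthogonal complements. Since $\mathcal V_T$ is the intersection of the three latter spaces,

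$$\mathcal V_T^\perp=\sum_{i=1}^3\ell_i^{r+2}\mathcal H_{q-1}.\tag{S.5}$$

In particular, $\Psi$ takes values in $\mathcal V_T^\perp$.

Suppose that $\Phi\in L^2(\mathbb R^2;\mathcal V_T^\perp)$ is orthogonal to every $\Psi$. Taking Fourier transforms gives $\langle\hat\Phi(\xi),\ell_i^k(\xi\cdot y)^{v-k}\rangle=0$ for almost every $\xi$ and all $i,k$. When $\xi\cdot y$ is not proportional to $\ell_i$, the forms $\ell_i^k(\xi\cdot y)^{v-k}$, $r+2\le k\le v$, span $\ell_i^{r+2}\mathcal H_{q-1}$. Thus $\hat\Phi=0$ by (S.5). ∎

**Lemma 4.** *In Case III, and in Case II under* (A5), $\dim\mathcal N\ge cN^\gamma$.

*Proof.* In Case III, take the three-direction box spline with multiplicities $\lceil(r+2)/2\rceil$, $\lceil(r+2)/2\rceil$ and $\lfloor(r+2)/2\rfloor$. It is nonnegative, compactly supported and of class $C^r$, and its lattice translates sum to one (de Boor, Höllig, and Riemenschneider (1993)). Its degree is $\lceil3(r+2)/2\rceil-2\le v-1$. At step $h$, a number of translates of order $N$ have disjoint supports inside $T$.

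In Case II, suppose first that $\triangle_0$ is three-directional. The functions $(\ell_1-t)_+^{r+1}$, one for each mesh line $\ell_1=t$ crossing $\Omega$, are independent elements of $\mathcal N$. If instead $T$ has two sides on $\partial\Omega$, use on $T$ the truncated powers of the mesh lines parallel to the third side. Orient them to vanish near that side, and extend them by zero.

For $(r,v)=(1,3)$ we recall a classical count. Let $\triangle$ have $V$ vertices, $V_B$ of them on the boundary, and let $\Omega$ have $k_\Omega$ holes. Continuous piecewise linear vector fields form a space of dimension $2V$. Such a field is the gradient of an element of $S_2^1(\triangle)$ if its curl vanishes on each triangle and its circulation vanishes around each hole. Euler's relation $N=2V-V_B-2+2k_\Omega$ gives

$$\dim\mathcal N\ge1+2V-N-k_\Omega=V_B+3-3k_\Omega .$$

Finally, $V_B\asymp N^{1/2}$. ∎

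**Proof of Theorem 1.** The lower bound follows from Lemma 2 and the lower semicontinuity of the $L^2$ norm under convergence of distributions.

For the converse we may assume $\mathcal J(g)<\infty$, since otherwise any approximating sequence will do. By a diagonal argument, it suffices to achieve $\limsup\mathcal E_v(s_j)\le\mathcal J(g)+\eta$ for each $\eta>0$. It also suffices to do so for $g$ in a class that is dense for the norm $\{\int g^2+\mathcal J(g)\}^{1/2}$.

(i) Dilation about an interior point, followed by mollification, shows that restrictions of functions in $C_c^\infty(\mathbb R^2)$ are dense. For such $g$, Lemma 3(b) gives $\Psi$ with $\int\|(I-\Pi_T)\nabla^vg-\Psi\|^2\le\eta$. The splines of Lemma 3(a) then have limiting energy at most $\mathcal J(g)+\eta$ on $\Omega$.

(ii) We may take $g\in C^\infty(\overline\Omega)$, so that $Qg\to g$ and $\nabla^vQg\to\nabla^vg$ uniformly. This settles $q=0$. If $q=1$, then $\Psi=\sum_ig_{iv}\ell_i^v$ involves no derivatives. By (S.5), we can approximate $(I-\Pi_T)\nabla^vg$ in $L^2(T)$ with the $g_{iv}$ supported in the interior of $T$. Lemma 3(a), applied with $0$ in place of $g$, gives splines supported inside $T$. Add these to $Qg$, for every $T$.

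(iii) We may take $g$ continuous with compact support in the union of the interiors of the triangles $T$. Sum the box splines of Lemma 4 with the values of $g$ at the vertices as coefficients. This gives elements of $\mathcal N$ that converge uniformly to $g$. ∎

### S3. Proof of Theorem 2

In Case II the energy is not elliptic, so we avoid localizing with cutoff functions. Instead, we remove a boundary layer of small dimension and average over translations.

Let $U$ be a translate of $\pm\delta T$ that is a union of triangles of a three-direction mesh of step $h$. For $\theta>0$, let $k_U(y)$ be the maximum of

$$s(y)^2\Big/\Big(\theta\int_Us^2+\rho^{2v}\sum_{\tau\subset U}\int_\tau\|\nabla^vs\|^2\Big)$$

over nonzero $C^r$ splines of degree $d$ on $U$.

**Lemma 5.** *In Cases I and II, $k_U(y)\le\rho^{-2}\Lambda_T(\theta)+R_U(y)$, where $R_U\ge0$ and*

$$\int_UR_U\le\frac{C\delta}{\theta h},\qquad\sum_{\tau\subset U}\max_\tau R_U\le\frac{C\delta}{\theta h^3}.$$

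*Proof.* Give the splines on $U$ the inner product whose quadratic form is the denominator above. Then $k_U$ is the sum of the squares of any orthonormal basis. Let $\mathcal S_0$ consist of the splines that vanish on every triangle meeting $\partial U$. Its codimension is at most $C\delta/h$.

An element $s\in\mathcal S_0$ extends by zero to a spline on the plane. By Fourier inversion and the Cauchy–Schwarz inequality,

$$s(y)^2\le\frac1{4\pi^2}\int\frac{d\xi}{\theta+\rho^{2v}p_T}\ \cdot\ \frac1{4\pi^2}\int(\theta+\rho^{2v}p_T)|\hat s|^2 .$$

The first factor is $\rho^{-2}\Lambda_T(\theta)$. By (S.4), the second is at most the squared norm of $s$. So $\mathcal S_0$ contributes at most $\rho^{-2}\Lambda_T(\theta)$ to $k_U(y)$.

Let $R_U=\sum_ku_k^2$ for an orthonormal basis of the complement of $\mathcal S_0$. Each $u_k$ has $\int_Uu_k^2\le1/\theta$, which gives the first bound. The second follows from (S.1). ∎

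Write $\Lambda=\Lambda_T(f(x))$.

*Step 1: upper bound on the diagonal.* Fix $0<\theta<f(x)$. Choose a dyadic $\delta$ so small that all translates of $\delta T$ containing $x$ lie in a compact subset of $T$ on which $f>\theta$. Fix one translate $U$ of $\delta T$ that is a union of mesh triangles.

Consider the vectors $t\in h(\mathbb Ze_1+\mathbb Ze_2)$ with $x-t\in U$. There are at least $c(\delta/h)^2$ of them, and each $\tau$ contains a bounded number of the points $x-t$. By Lemma 5, one of them satisfies $R_U(x-t)\le C/(\theta\delta h)$.

The mesh is invariant under translation by $t$. Hence (2.1) and Lemma 1 give, for large $n$,

$$G_x(x)\le k_{U+t}(x)=k_U(x-t)\le\rho^{-2}\Lambda_T(\theta)+\frac C{\theta\delta h}.$$

Since $\rho^2/h\to0$, letting $\theta\uparrow f(x)$ yields $\limsup\rho^2G_x(x)\le\Lambda$.

*Step 2: a trial spline.* Put

$$b(g)=\frac1{4\pi^2}\int\{f(x)+p_T\}|\hat g|^2 .$$

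For $g\in C_c^\infty(\mathbb R^2)$ we have $b(g)=f(x)\int g^2+\int\|\Pi_T\nabla^vg\|^2$ and $b(g-K_x)=b(g)-2g(0)+\Lambda$. Given $\eta>0$, we can choose such a $g$ with $b(g-K_x)\le\eta$. To do so, truncate $\hat K_x$ and then approximate in $W^{v,2}(\mathbb R^2)$.

The map $z\mapsto(z-x)/\rho$ sends the mesh of $T$ to one of step $\varepsilon=h/\rho\to0$. Lemma 3 provides splines $s_\varepsilon\to g$ on it, supported in a fixed disk, with limiting energy at most $\int\|\Pi_T\nabla^vg\|^2+\eta$. Since $\rho\to0$, the function $t_n(z)=\rho^{-2}s_\varepsilon((z-x)/\rho)$ belongs to $\mathcal S$ for large $n$. By Lemma 1 and scaling,

$$\limsup\rho^2\{a(t_n)-2t_n(x)\}\le b(g)+\eta-2g(0)\le2\eta-\Lambda .$$

Now $0\le a(G_x-t_n)=G_x(x)+a(t_n)-2t_n(x)$. Together with Step 1, and since $\eta$ is arbitrary, this gives

$$\rho^2G_x(x)\to\Lambda .\tag{S.6}$$

It also gives $\limsup\rho^2a(G_x-t_n)\le2\eta$. By Lemma 1, the squared $L^2$ distance from $\rho^2G_x(x+\rho\,\cdot)$ to $s_\varepsilon$ is eventually at most $C\eta$. The same holds for the squared distance from $s_\varepsilon$ to $K_x$. This proves (3.1).

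*Step 3: variance and normality.* Lemma 1 and the uniform continuity of $\sigma$ give

$$\mathrm{Var}\{\widehat m_\lambda(x)\mid\mathbb X\}=\frac{1+o(1)}n\int G_x^2\sigma^2f .$$

By (3.1), the limit in (3.2) is $\sigma^2(x)f(x)\int K_x^2$. Since $\int K_x^2=-\Lambda_T'(f(x))$, formula (2.2) gives the stated value.

The weights $w_i=G_x(X_i)\sigma(X_i)$ satisfy $\max_iw_i^2/\sum_iw_i^2\le CN/n\to0$, by (S.1) and Lemma 1. Lindeberg's theorem gives (3.3).

If $m\in W^{v,\infty}(\Omega)$, apply (S.3) with $s=Qm$. By (2.1) and (S.6),

$$|\bar m(x)-m(x)|\le Ch^v+C\rho^{-1}(h^v+\rho^v)=O(\rho^{v-1}).$$

The ratio of this to the standard deviation is $O(\lambda^{1/2})$.

*Step 4: Case II.* The continuous function $\hat K_x$ equals $1/f(x)$ on three lines. By the Riemann–Lebesgue lemma, $K_x\notin L^1$, and so (3.1) forces $\int|G_x|\to\infty$. On each $\tau$ where $G_x$ is not identically zero, Lemma 1 and (S.1) give

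$$\frac1n\sum_{X_i\in\tau}|G_x(X_i)|\ge\frac{c\int_\tau G_x^2}{\|G_x\|_{\infty,\tau}}\ge c\int_\tau|G_x| .$$

Summing over $\tau$ completes the proof. ∎

**Proof of Remark 2.** Composing a univariate B-spline of degree $r+1$ with $\ell_1$ gives $g\in\mathcal N$ with $0\le g\le1$ and $g(x)\ge c$. Its support is a strip $Z$ of mesh triangles, of width $O(h)$. By Lemma 1,

$$c\le g(x)=\langle G_x,g\rangle_n\le Ch^{1/2}\Big(\int_ZG_x^2\Big)^{1/2}.$$

After rescaling by $\rho$, the strip has width $O(h/\rho)\to0$. So (3.1) gives $\rho^2\int_ZG_x^2\to0$, and hence $\rho^2/h\to0$. ∎

### S4. Proofs of Theorems 3 and 4

Let $\mu_k$ be the eigenvalues of $\mathcal E_v$ relative to $\|\cdot\|_n^2$ on $\mathcal S$. The nonzero eigenvalues of $\mathbf H$ are $(1+\rho^{2v}\mu_k)^{-1}$. Therefore

$$\dim\mathcal N\le\operatorname{tr}\mathbf H^2\le\mathrm{df}(\lambda)\le CN .$$

Since $y\mapsto G_y(y)$ is a sum of squares of splines, Lemma 1 also gives

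$$\mathrm{df}(\lambda)=\{1+o(1)\}\int_\Omega G_y(y)f(y)\,dy .$$

**Proof of Theorem 3.** (a) Case III follows from Lemma 4. In Case II, Lemma 5 with $U=T$ and $\theta=\frac12\min f$ gives $\mathrm{df}\le C(\rho^{-2}+h^{-1})$. In Case I, $\mathcal S\subset W^{v,2}(\Omega)$. The Sobolev inequality, scaled to a translate of $\rho T$ inside $T$ that contains $y$, then gives $G_y(y)\le C\rho^{-2}$.

In view of Lemma 4, it remains to show that $\mathrm{df}\ge c\min(N,\rho^{-2})$. Let $\delta=\max(\rho,C_0h)$. We may assume that $\delta$ is small, because $\mathrm{df}\ge1$. Place $c\delta^{-2}$ well-separated copies $g_k$ of a smooth bump of height one and radius $\delta$ in $\Omega$.

For $C_0$ large, (S.2) and Lemma 1 show that the $Qg_k$ have disjoint supports, with $\|Qg_k\|_n^2\ge c\delta^2$ and $\rho^{2v}\mathcal E_v(Qg_k)\le C\delta^2$. By the min–max principle, at least $c\delta^{-2}$ eigenvalues satisfy $\rho^{2v}\mu_k\le C$, as required.

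(b) The claimed limit equals $\sum_T\int_T\Lambda_T(f)f$. Fatou's lemma and (S.6) give the lower bound.

For the upper bound, fix $j_0\ge1$ and $\delta=2^{-j_0}$. Apply Lemma 5 to each $U\in\triangle_{j_0}$ with $\theta_U=(1-\delta)\min_Uf$. For large $n$ we have $G_y(y)\le k_U(y)$ on $U$. Since $\rho^2/h\to0$,

$$\limsup\rho^2\,\mathrm{df}(\lambda)\le\sum_T\sum_{U\subset T}\Lambda_T(\theta_U)\int_Uf .$$

Now let $j_0\to\infty$. ∎

**Proof of Theorem 4.** By Lemma 1 and (A2), the integrated variance is comparable to $\operatorname{tr}\mathbf H^2/n$. Together with (S.3), this gives, for every $s\in\mathcal S$,

$$E\Big\{\int(\widehat m_\lambda-m)^2\,\Big|\,\mathbb X\Big\}\le C\Big\{\int(m-s)^2+\|m-s\|_n^2+\rho^{2v}\mathcal E_v(s)+\frac{\mathrm{df}(\lambda)}n\Big\}.\tag{S.7}$$

Take $s=Qm$ and $\lambda=n^{1/(v+1)}$. Theorem 3(a) yields the upper bound.

We now prove the three lower bounds, for every $\lambda\ge0$. First, the variance is at least $c\dim\mathcal N/n\ge cN^\gamma/n$.

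Second, let $m\in\mathcal M$ consist of one scaled copy of a fixed bump, of height $ch^v$, inside each $\tau$. Its squared distance from the piecewise polynomials of degree $d$ is at least $ch^{2v}\asymp N^{-v}$.

Third, let $\delta=n^{-1/(2v+2)}$. We must show that $R_n(\lambda)\ge c\delta^{2v}$, and by the second bound we may assume $h\le\delta$. Take $c\delta^{-2}$ disjoint bumps $g_k$ of radius $\delta$ and height $c\delta^v$. Let $m=\sum_k\zeta_kg_k\in\mathcal M$, with independent uniform signs $\zeta_k$. By Lemma 1,

$$\sum_ig_k(X_i)^2\le Cn\delta^{2v+2}=C .$$

The statistic $\int\widehat m_\lambda g_k/\int g_k^2$ has the form $\sum_iw_iY_i$. Its mean squared error for $\zeta_k$ is at least

$$\Big\{1-\sum_iw_ig_k(X_i)\Big\}^2+c\sum_iw_i^2 .$$

By the Cauchy–Schwarz inequality, this is bounded below by a positive constant. Bessel's inequality gives $R_n(\lambda)\ge c\sum_k\int g_k^2\ge c\delta^{2v}$. ∎

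### S5. Proof of Theorem 5

Let $\triangle^*$ have $V$ vertices per period. Counting angles shows that it has $2V$ triangles per period. Let $\mathcal U$ be the space of periodic continuous piecewise linear vector fields, of dimension $2V$. The curl maps $\mathcal U$ into the space $\mathcal Z$ of periodic piecewise constant functions with mean zero, of dimension $2V-1$.

A periodic curl-free field of mean zero is the gradient of a periodic function. By hypothesis, the kernel of the curl on $\mathcal U$ therefore consists of the constant fields. So its range has codimension one in $\mathcal Z$.

Let $\mathcal I$ denote piecewise linear interpolation at the vertices. For $R\in\mathcal H_3$, put $u_R=\mathcal I\operatorname{grad}R-\operatorname{grad}R$. This field is periodic, because translation changes $\operatorname{grad}R$ by an affine field. Also, $\operatorname{curl}u_R\in\mathcal Z$. Hence the forms $R$ with $\operatorname{curl}u_R\in\operatorname{curl}\mathcal U$ make up a subspace of dimension at least three. Choose an orthonormal basis $R_1,R_2,R_3,P$ of $\mathcal H_3$ with $R_1,R_2,R_3$ in that subspace.

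For each $k$, add an element of $\mathcal U$ to $u_{R_k}$ to make it curl-free and of mean zero. The result is the gradient of a periodic $C^1$ function $\chi_k$, and $\chi_k+R_k$ is piecewise quadratic. Thus $\chi_k\in S_3^1(\triangle^*)$ and $\nabla^3\chi_k=-6R_k$ on every triangle.

Cut $g$ off outside a neighborhood of $\overline U$, and put

$$s_\varepsilon=Q\Big\{g+\frac{\varepsilon^3}6\sum_{k=1}^3\chi_k(\cdot/\varepsilon)\,R_k(D)g\Big\}.$$

For $z\in\tau$, replace $g$ by its cubic Taylor polynomial at $z$ and $R_k(D)g$ by its value at $z$. This changes the expression in braces by $O(\varepsilon^4)$ on $\omega_\tau$ and turns it into a spline. By (S.2), $s_\varepsilon\to g$ and

$$\nabla^3s_\varepsilon\to\nabla^3g-\sum_{k=1}^3\langle R_k,\nabla^3g\rangle R_k=\{P(D)g\}\,P,$$

both uniformly. Since $\|P\|=1$, the theorem follows. ∎
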